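# The Exact Price of Not Knowing the Reward Family in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much regret a bandit algorithm must pay for not knowing which of countably many families its rewards come from. The families may be nested, overlapping or non-parametric. Among algorithms that are efficient on average over each family, and under two conditions on the priors, the optimal constant in front of $\log T$ is almost everywhere the value of a linear program. Each family enters this program with an *Occam weight*, set by how fast the rewards of the best arm discredit it. For smooth parametric families the weight is $(1-\text{codimension}/2)_+$. Protection against one extra parameter therefore requires half of the classical exploration, and protection against two or more is free. Thompson Sampling with a single mixture prior attains this bound on exponential families. We also show that, for any countable list of families with mutually singular priors, one algorithm matches the Burnetas–Katehakis bound of every family almost everywhere.

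## 1 Introduction

In a stochastic bandit with $K$ arms, a learner faces unknown distributions $\nu=(\nu_1,\dots,\nu_K)$ with means $\mu_1,\dots,\mu_K$. At time $t$ it pulls an arm $A_t$ and receives a reward drawn from $\nu_{A_t}$. Let $\Delta_k=\max_a\mu_a-\mu_k$, and let $N_k(T)$ count the pulls of arm $k$ up to time $T$. The regret is
$$\mathcal R_T(\nu)=\sum_k\Delta_k\,\mathbb E_\nu[N_k(T)].$$
Suppose that the arms belong to a known family $\mathcal E$ and that arm 1 is optimal. Lai and Robbins [1] and Burnetas and Katehakis [2] showed that an algorithm with subpolynomial regret on all of $\mathcal E^K$ satisfies
$$\liminf_{T\to\infty}\frac{\mathcal R_T(\nu)}{\log T}\ \ge\ C_{\mathcal E}(\nu):=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathcal K_{\mathcal E}(\nu_k,\mu_1)}. \tag{1}$$
Here $\mathcal K_{\mathcal E}(P,x)=\inf\{\mathrm{KL}(P,P'):P'\in\mathcal E,\ \mu(P')>x\}$, and $\mu(P')$ is the mean of $P'$. In one-parameter exponential families, kl-UCB [3] and Thompson Sampling [4] match (1) once they are tuned to $\mathcal E$. Ramdas [5] recently characterized the known families in which (1) can be matched at every instance.

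Baudry, Kaufmann and Maillard [6] sought one algorithm that matches (1) in several families at once. Building on BESA [7] and SSMC [8], they let the most pulled arm calibrate exploration through sub-samples of its history. Their RB-SDA is optimal for Bernoulli, Gaussian and Poisson arms. With forced exploration, sub-sampling is optimal for all one-parameter exponential families [6, 8, 9]. At the other extreme, logarithmic regret is impossible over very large classes, such as all bounded distributions with unknown range [10]. Hong et al. [11] analyzed Thompson Sampling with a mixture prior, obtained Bayes regret bounds of order $\sqrt T$, and left lower bounds open.

This leaves the general question behind [6]. **Which families can be served by one optimal algorithm, and what is the price when they cannot?**

If subpolynomial regret is demanded at every instance, (1) makes each family pay the full constant of any family that contains it. We demand it on average over each family, a requirement met by every algorithm with subpolynomial Bayes regret. Our results are as follows.

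- **The exact price.** Theorem 3.1 gives a lower bound for all such algorithms, and an algorithm that matches it, for a countable list of families.
- **A universal algorithm.** For countably many families with mutually singular priors, one algorithm matches (1) almost everywhere in each of them (Corollary 3.2). No smoothness is needed, and no tail assumption beyond a finite mean.
- **A codimension rule.** For smooth families, a larger family counts with weight $1/2$ in codimension one and weight $0$ in codimension two or more (Corollary 3.3). We know of no earlier regret bound with this factor.
- **One prior suffices.** Theorem 3.4 computes the exact asymptotic regret of Thompson Sampling with a mixture prior over exponential families. It equals the optimal constant.

The codimension rule has a simple explanation. The best arm is pulled about $T$ times, so its distribution is known to precision $T^{-1/2}$. Only a fraction $T^{-c/2}$ of a family lies that close to a subfamily of codimension $c$. A mistake there costs order $T$, so it is affordable with probability $T^{-(1-c/2)}$.

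Section 2 introduces the setting and the algorithms. Section 3 states the results and Section 4 reduces them to four lemmas. Section 5 gives examples. The appendices contain the remaining proofs.

## 2 Model Duelling Algorithms

We write $Y_{a,1},Y_{a,2},\dots$ for the i.i.d. rewards of arm $a$, and $\hat\nu_{a,n}$ for the empirical distribution of the first $n$. We write $Pf=\int f\,dP$, and $\|P-P'\|$ for the Kolmogorov distance. Sets of distributions carry the weak topology. Statements about a given instance assume that it has a unique optimal arm, which we call arm 1.

**A catalogue of models.** A *model* is a pair $(\mathcal F,\pi)$. Here $\mathcal F$ is a compact set of distributions on $\mathbb R$ on which the mean is finite and continuous, and $\pi$ is a probability measure on $\mathcal F$. A *catalogue* is a finite or countable list of models $(\mathcal F_i,\pi_i)$. A non-compact family is entered as an increasing sequence of compact pieces.

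All arms come from the same unknown model. "Almost every instance" means $\pi_i^{\otimes K}$-almost every instance, for every $i$. We abbreviate $\mathcal K_i=\mathcal K_{\mathcal F_i}$.

**Definition (efficiency on average).** An algorithm is *efficient on average* if, for all $i$ and $k$ and all $\delta,\varepsilon>0$,
$$\int \mathbb 1(\Delta_k\ge\delta)\,\mathbb E_\nu[N_k(T)]\ \pi_i^{\otimes K}(d\nu)=O(T^\varepsilon).$$

**What one arm says about the model.** Fix positive numbers $\rho_i$ with sum one. Draw $I\sim\rho$, then $Q\sim\pi_I$, then $Y_1,Y_2,\dots$ i.i.d. from $Q$. Let
$$q_i(n)=\mathbb P(I=i\mid Y_1,\dots,Y_n),$$
in a version symmetric in the observations. We write $q_i^a(n)$ for this function evaluated on the first $n$ rewards of arm $a$.

**Duels between arms and models.** Let $f_1=0,f_2,f_3,\dots$ enumerate the bounded continuous piecewise linear functions with finitely many rational nodes. Define
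$$\mathrm{kl}_b(P,P')=\max_{s\le b}\big(Pf_s-\log P'e^{f_s}\big).$$
This function is non-negative and continuous. By the Donsker–Varadhan formula, it increases to $\mathrm{KL}(P,P')$ as $b\to\infty$.

The Model Duelling Algorithm (MDA) runs in stages $[t_m,t_{m+1})$, and pulls the arms in turn before $t_1$. Stage $m$ uses integers $b$ and $n_m$, a number $\eta\in(0,1]$, and a vector $\hat c$ computed from the first $n_m$ rewards of each arm.

Let $N_a$ and $\hat\nu_a$ be the counts and empirical distributions just before time $t$. A model $i\le m$ *beats* arm $\ell$ if some $\nu'\in\mathcal F_i^K$ satisfies
$$\begin{gathered}\Delta_\ell(\nu')\ge\tfrac1m,\qquad N_\ell\,\mathrm{kl}_b(\hat\nu_\ell,\nu'_\ell)\le2\log t,\\ \sum_{a\ne\ell}N_a\,\mathrm{kl}_b(\hat\nu_a,\nu'_a)\le(1+\eta)\log t+\log q_i^\ell(N_\ell).\end{gathered} \tag{2}$$

> **Algorithm 1 (MDA), at time $t$ of stage $m$.**
> 1. If some arm has fewer than $n_m$ rewards, pull it.
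> 2. Otherwise, if some arm is beaten by no model, pull it.
> 3. Otherwise, pull an arm with $N_a<\hat c_a\log t$. If there is none, pull a least pulled arm.

The parameters depend only on the catalogue and on $K$. They are obtained by compactness arguments in Appendix C, so MDA serves to establish what is achievable. The next algorithm is the practical one.

**Thompson Sampling with one prior.** MixTS [11] uses the prior $\sum_i\rho_i\pi_i^{\otimes K}$. At each time it draws a family from the posterior, then draws $K$ distributions from the posterior within that family, and pulls the arm with the largest sampled mean.

**Links with existing algorithms.** Testing a candidate and otherwise exploring along an estimated allocation is the scheme of Graves and Lai [12] and of OSSB [13]. The idea that the leader's history can replace knowledge of the family comes from [6, 7, 8]. The new ingredient is the term $\log q_i^\ell$ in (2): the less the history of arm $\ell$ supports a model, the less evidence the other arms must supply against it.

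## 3 Matching Regret Bounds

**Definition (Occam weight).** The Occam weight of model $i$ at a distribution $Q$ is
$$w_i(Q)=\limsup_{n\to\infty}\frac{\log^+\!\big(n\,q_i(n)\big)}{\log n}\in[0,1],$$
where the observations are i.i.d. from $Q$. By the Hewitt–Savage law, it is almost surely constant.

Let $C^\star(\nu)\in[0,\infty]$ be the infimum of $\sum_{a\ne1}\Delta_ac_a$ over the vectors $c\ge0$ such that
$$c_k\,\mathcal K_i(\nu_k,\mu_1)+\sum_{a\ne1,k}c_a\,\mathcal K_i(\nu_a,-\infty)\ \ge\ w_i(\nu_1)\qquad\text{for all $i$ and all $k\ne1$}. \tag{3}$$
Constraints with an infinite coefficient are omitted. The sum in (3) vanishes when all arms lie in $\mathcal F_i$. Otherwise it accounts for the option of refuting model $i$ by pulling an arm that does not fit it.

**Theorem 3.1 (the price of not knowing the family).** *For every catalogue, the parameters of MDA can be chosen so that it is efficient on average and, at almost every instance,*
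$$\limsup_{T\to\infty}\frac{\mathcal R_T(\nu)}{\log T}\le C^\star(\nu).$$
*Conversely, assume that for almost every instance and every $i$ with $w_i(\nu_1)>0$:*

1. *the upper limit defining $w_i(\nu_1)$ is almost surely a limit;*
2. *for all $a\neq1$ and $x\in[-\infty,\infty)$, the infimum defining $\mathcal K_i(\nu_a,x)$ equals the corresponding $\pi_i$-essential infimum.*

*Then every algorithm that is efficient on average satisfies, at almost every instance,*
$$\liminf_{T\to\infty}\frac{\mathcal R_T(\nu)}{\log T}\ge C^\star(\nu).$$

The upper bound has no conditions, which gives the following.

**Corollary 3.2 (a universal algorithm).** *Let $\mathcal E_1,\mathcal E_2,\dots$ be Borel sets of distributions with finite means, carrying mutually singular priors $\pi_1,\pi_2,\dots$. There is one algorithm such that, for every $j$ and $\pi_j^{\otimes K}$-almost every $\nu$,*
$$\limsup_{T\to\infty}\mathcal R_T(\nu)/\log T\le C_{\mathcal E_j}(\nu).$$

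Corollary 3.2 allows nested families, but it does not control the average regret near the places where they meet. The next result gives the cost of that control.

Call a family $\{P_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^d$ open, *smooth* if:

- it is identifiable and has densities $p_\theta$;
- $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L^2$, with non-singular Fisher information;
- $\mu(P_\theta)$ and $\mathrm{KL}(P_\theta,P_{\theta'})$ are finite and continuous.

We enter such a family in the catalogue through an increasing sequence of finite unions of closed cubes whose interiors cover $\Theta$, each with the uniform prior. Efficiency on average then refers to Lebesgue integrals over arbitrary compact sets of parameters.

**Corollary 3.3 (codimension rule).** *Let $\mathcal E_1,\mathcal E_2,\dots$ be smooth families of dimensions $d_1,d_2,\dots$. Assume that for all $i,j$, either $\mathcal E_j\subset\mathcal E_i$ or $\mathcal E_j\cap\mathcal E_i$ is Lebesgue-null in $\mathcal E_j$. Then conditions 1 and 2 hold and, for almost every $\nu\in\mathcal E_j^K$,*
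$$C^\star(\nu)=\sum_{k\ne1}\Delta_k\sup_{i:\ \mathcal E_i\supset\mathcal E_j}\frac{\big(1-\frac{d_i-d_j}2\big)_+}{\mathcal K_{\mathcal E_i}(\nu_k,\mu_1)}, \tag{4}$$
*with $0/0=0$. In particular, $C^\star=C_{\mathcal E_j}$ if no other listed family of dimension $d_j$ or $d_j+1$ contains $\mathcal E_j$.*

For the last result, an *exponential family* has densities $\exp(\theta\cdot\phi(y)-\psi(\theta))$ with respect to some measure, for $\theta$ in an open convex set $\Theta\subset\mathbb R^d$. We require $\nabla^2\psi\succ0$ and finite means. The prior is any probability measure with a continuous positive density on $\Theta$.

**Theorem 3.4 (exact regret of MixTS).** *Run MixTS on finitely many exponential families $\mathcal E_i$ of dimensions $d_i$.*

*(i) Let $J\neq\emptyset$ index the families that contain all the arms of $\nu$, and let $d=\min_{i\in J}d_i$. Assume that every other family is at positive total variation distance from each arm. Let $k\ne1$ be such that $\mathcal K_{\mathcal E_i}(\nu_k,\cdot)$ is continuous at $\mu_1$ for all $i\in J$. Then*
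$$\lim_{T\to\infty}\frac{\mathbb E_\nu[N_k(T)]}{\log T}=\max_{i\in J}\frac{\big(1-\frac{d_i-d}2\big)_+}{\mathcal K_{\mathcal E_i}(\nu_k,\mu_1)}.$$

*(ii) If the mean is weakly continuous on $\bigcup_i\mathcal E_i$, then MixTS is efficient on average.*

*(iii) If the rewards are bounded and the mean has a bounded density under each prior, then the Bayes regret of MixTS is $O(\log^2T)$.*

The continuity assumption in (i) holds almost everywhere. Indeed, a monotone function has countably many jumps, and a non-constant analytic mean has null level sets.

Suppose now that each family is either contained in another or meets that family's total variation closure in a null set. The limit in (i) then gives (4) almost everywhere. Under the assumption of (ii), MixTS is therefore almost everywhere optimal among all algorithms that are efficient on average.

## 4 Outline of the Proof

The first lemma collects two facts about the experiment $(I,Q,Y_1,Y_2,\dots)$ of Section 2.

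**Lemma 4.1 (posterior of a model).**

*(a) For every $u>0$, $\mathbb P(\inf_nq_j(n)<u\mid I=j)\le u/\rho_j$.*

*(b) Let $\mathcal G$ be compact. On the event $Q\notin\mathcal G$, almost surely $\mathbb P(Q\in\mathcal G\mid Y_1,\dots,Y_n)=o(n^{-2})$. In particular, $w_i(Q)=0$ for almost every $Q\notin\mathcal F_i$.*

The next two lemmas show that (3) describes exactly the achievable rates of exploration.

**Lemma 4.2 (necessary exploration).** *Assume conditions 1 and 2, and fix an algorithm that is efficient on average. At almost every instance, every finite limit point of $(\mathbb E_\nu[N_a(T)]/\log T)_{a\ne1}$ satisfies (3).*

**Lemma 4.3 (sufficient exploration).** *Let $S$ be a Borel set of instances. Let $c:S\to[0,\infty)^K$ be a Borel map such that each $c(\nu)$ satisfies (3). The parameters of MDA can be chosen so that it is efficient on average and*
$$\limsup_{T\to\infty}\mathbb E_\nu[N_k(T)]/\log T\le c_k(\nu)$$
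*for almost every $\nu\in S$ and all $k\ne1$.*

**Proof of Theorem 3.1.** The lower bound follows from Lemma 4.2, applied along a subsequence that attains the lower limit of the regret.

For the upper bound, note that the coefficients of (3) are Borel in $\nu$, because KL is lower semicontinuous and the models are compact. Hence $C^\star$, which is an infimum over rational feasible vectors, is Borel. On $S=\{C^\star<\infty\}$, the set of minimizers is non-empty and compact. A Borel set with compact sections admits a Borel selection, by the Arsenin–Kunugui theorem. Apply Lemma 4.3 to this selection. ∎

**Proof of Corollary 3.2.** The priors are carried by disjoint Borel sets $\mathcal E'_j\subset\mathcal E_j$. By Lusin's theorem, there are increasing compact sets $\mathcal F_{j,n}\subset\mathcal E_j'$ on which the mean is continuous, with $0<\pi_j(\mathcal F_{j,n})\to1$. Take these sets, with the conditioned priors, as the catalogue.

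At $\pi_j^{\otimes K}$-almost every instance, the pieces of the other families have weight zero by Lemma 4.1(b). The pieces of $\mathcal E_j$ have weight at most one. So $c_k=1/\mathcal K_{\mathcal E_j}(\nu_k,\mu_1)$ satisfies (3) whenever $C_{\mathcal E_j}(\nu)<\infty$. ∎

Separating hypotheses by disjoint $\sigma$-compact sets is an idea from consistent testing [14]. Corollary 3.3 also needs an almost sure form of Schwarz's approximation [15], which we prove for completeness.

**Lemma 4.4 (marginal likelihood).** *Let $\pi$ be uniform on a finite union of closed cubes in the parameter set of a smooth family of dimension $d$. If $\theta_0$ lies in this union, then $P_{\theta_0}$-almost surely*
$$\int\prod_{s\le n}\frac{p_\theta(Y_s)}{p_{\theta_0}(Y_s)}\,\pi(d\theta)=n^{-d/2+o(1)}.$$

**Proof of Corollary 3.3.** The following statements hold for almost every $Q$ in a piece of $\mathcal E_j$.

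- The posterior probability of that piece stays bounded away from zero, by Lemma 4.1(a).
- A piece of $\mathcal E_i$ that contains $Q$ therefore has posterior probability $n^{-(d_i-d_j)/2+o(1)}$, by Lemma 4.4 and Bayes' formula. Its weight is $(1-(d_i-d_j)/2)_+$, and this is a limit.
- A piece that does not contain $Q$ has weight zero, by Lemma 4.1(b).
- If $Q\in\mathcal E_i$, then $\mathcal E_j\subset\mathcal E_i$.

This proves condition 1, and shows that a piece of positive weight belongs to a family containing all the arms. Condition 2 follows, since KL and the mean are continuous on that family and the piece is the closure of its interior.

The vector whose coordinates are the suprema in (4) satisfies (3) when it is finite. Conversely, let $\mathcal E_i\supset\mathcal E_j$. Large pieces of $\mathcal E_i$ contain all the arms, so the sum in (3) vanishes for them, and the coefficient of $c_k$ decreases to $\mathcal K_{\mathcal E_i}(\nu_k,\mu_1)$. Every feasible $c_k$ is thus at least the supremum in (4). ∎

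## 5 Examples

**Gaussian arms.** Take the unit-variance Gaussian family inside the family of all Gaussians. The codimension is one. For a unit-variance arm with gap $\Delta$, the two divergences $\mathcal K$ are $\Delta^2/2$ and $\frac12\log(1+\Delta^2)$.

| Guarantee in the larger family | Pulls per $\log T$ at a unit-variance instance |
|---|---|
| Efficient at every instance ([2], attained in [8]) | $2/\log(1+\Delta^2)$ |
| Efficient on average (Corollary 3.3, attained by MixTS) | $\max\{2/\Delta^2,\ 1/\log(1+\Delta^2)\}$ |
| Optimal almost everywhere (Corollary 3.2) | $2/\Delta^2$ |

Protection on average against unknown variances is free exactly when $\Delta^2\le2\log(1+\Delta^2)$, that is, for $\Delta$ up to about $1.585$.

**Binomial arms.** Take the binomial family with $n$ trials inside the family of all fully supported distributions on $\{0,\dots,n\}$. The codimension is $n-1$. For $n\ge3$, MixTS with uniform priors has three properties at once:

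- it matches the binomial Lai–Robbins bound at every binomial instance;
- it matches (1) for the large family at every instance with no binomial arm;
- its Bayes regret is $O(\log^2T)$ in both families.

**Separated families.** Every non-degenerate Bernoulli, Poisson, geometric, exponential or unit-variance Gaussian distribution is at positive total variation distance from the other four families. One mixture prior therefore makes Thompson Sampling asymptotically optimal in all five.

**Countability cannot be dropped.** Take $K=2$. Suppose an algorithm matches (1) almost everywhere in the Gaussian family of variance $\sigma^2$, for every $\sigma$. This is the Gaussian guarantee of [6]. Put
$$\nu=(\mathcal N(\mu_1,\sigma^2),\mathcal N(\mu_2,\sigma^2)),\qquad \nu'=(\nu_1,\mathcal N(\mu',\sigma'^2)),$$
with $\mu_2<\mu_1<\mu'$ and $\sigma'>\sigma$. For almost every $(\mu_1,\mu_2)$, the data-processing inequality gives
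$$\mathbb E_\nu[N_2(T)]\,\mathrm{KL}(\nu_2,\nu_2')\ge(1-o(1))\log\frac1{\mathbb P_{\nu'}(N_1(T)>T/2)}-\log2 .$$
As $\mu_2\to-\infty$, the ratio $\mathrm{KL}(\nu_2,\nu_2')/\mathrm{KL}(\nu_2,\nu_1)$ tends to $\sigma^2/\sigma'^2$. Hence $\mathcal R_T(\nu')\ge T^{1-\sigma^2/\sigma'^2-o(1)}$ on a set of Gaussian instances of positive measure. Corollary 3.2 is thus false for uncountable lists.

## 6 Conclusion

The price of not knowing the reward family is governed by the rate at which the history of the best arm discredits competing families. Theorem 3.1 converts this rate into an optimal regret constant. It can be applied wherever the asymptotics of Bayes factors are known.

Our bounds are asymptotic, and the sharp constants concern instances with a unique optimal arm. Finite-time versions remain open, as does a practical algorithm for the general program (3).

## A Posterior of a Model: Proofs of Lemmas 4.1 and 4.4

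We use two standard inequalities throughout the appendices.

- The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality: the empirical distribution of $n$ draws from $Q$ satisfies $\mathbb P(\|\hat Q_n-Q\|\ge x)\le2e^{-2nx^2}$.
- Ville's inequality: a non-negative supermartingale started at $z$ ever reaches $x$ with probability at most $z/x$.

**Proof of Lemma 4.1.** (a) Let $\tau$ be the first $n$ with $q_j(n)<u$. Then $\mathbb P(I=j,\tau<\infty)=\mathbb E[q_j(\tau)\mathbb 1(\tau<\infty)]\le u$.

(b) Let $p(n)$ be the posterior probability of $\mathcal G$, and let $G_n=\{\inf_{P\in\mathcal G}\|\hat Q_n-P\|\ge n^{-1/4}\}$. By DKW,
$$\mathbb E[p(n)\mathbb 1_{G_n}]=\mathbb P(Q\in\mathcal G,\,G_n)\le2e^{-2\sqrt n}.$$
So $\sum_nn^2p(n)\mathbb 1_{G_n}<\infty$ almost surely. If $Q\notin\mathcal G$, its Kolmogorov distance to $\mathcal G$ is positive, because $\mathcal G$ is weakly closed. Then $G_n$ holds for all large $n$. ∎

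**Proof of Lemma 4.4.** Write $Q=P_{\theta_0}$, and let $\Lambda_n(B)$ be the integral restricted to $B$. It is a non-negative supermartingale started at $\pi(B)$.

The map $\theta\mapsto P_\theta$ is injective and $C^1$ for the Kolmogorov norm, with injective derivative. By compactness, $\|P_\theta-Q\|\ge\gamma|\theta-\theta_0|$ on the support of $\pi$, for some $\gamma>0$. A small ball of radius $r$ around $\theta_0$ has $\pi$-mass of exact order $r^d$. Fix $\varepsilon\in(0,1/2)$, let $N$ be a power of two, and consider $n\in[N,2N)$.

*Upper bound.* Let $B$ be the ball of radius $r=N^{-1/2+\varepsilon}$. By Ville's inequality, $\sup_n\Lambda_n(B)\le N^\varepsilon\pi(B)$ except with probability $N^{-\varepsilon}$.

Let $G_n=\{\|\hat Q_n-Q\|\le\gamma r/2\}$. By DKW, both $\mathbb P(G_n^c)$ and
$$\mathbb E[\Lambda_n(B^c)\mathbb 1_{G_n}]\le\int_{B^c}P_\theta^{\otimes n}(G_n)\,\pi(d\theta)$$
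are at most $2\exp(-\gamma^2N^{2\varepsilon}/2)$. By Borel–Cantelli, the full integral is almost surely $O(n^{-d/2+(d+1)\varepsilon})$.

*Lower bound.* Let $B$ be the ball of radius $N^{-1/2-\varepsilon}$, and let $M$ be the average of $P_\theta^{\otimes2N}$ under $\pi(\cdot\mid B)$. The Hellinger distance is locally Lipschitz in $\theta$. So the total variation distance between $M$ and $Q^{\otimes2N}$ is $O(N^{-\varepsilon})$.

Let $E$ be the event that $p_{\theta_0}(Y_s)>0$ for all $s\le2N$ and that $\Lambda_n(B)\le\pi(B)/2$ for some $n\le2N$. Optional stopping gives $M(E)\le Q^{\otimes2N}(E)/2$. Hence $Q^{\otimes 2N}(E)=O(N^{-\varepsilon})$. By Borel–Cantelli, the integral is eventually at least a constant times $n^{-d/2-d\varepsilon}$. ∎

## B Necessary Exploration: Proof of Lemma 4.2

The classical change of measure [1] leaves the best arm unchanged. Here we also replace the law of its reward stream by a mixture over model $i$.

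**The two measures.** Fix $i$, an arm $k\ne1$ and distributions $\nu_2,\dots,\nu_K$. Fix a rational $x$ and positive rationals $\delta,\varepsilon,h_2,\dots,h_K$. Define the following subsets of $\mathcal F_i$:
$$B_1=\{P:\mu(P)<x\},\qquad B_k=\{P:\mu(P)>x+\delta,\ \mathrm{KL}(\nu_k,P)<h_k\},$$
and $B_a=\{P:\mathrm{KL}(\nu_a,P)<h_a\}$ for $a\ne1,k$. Suppose that $\pi_i(B_a)>0$ for all $a\ne1$. Set
$$\mathbb P'=\int_{B_1\times\dots\times B_K}\mathbb P_{\nu'}\ \pi_i^{\otimes K}(d\nu').$$
On this product, arm 1 has gap at least $\delta$. Efficiency on average and Markov's inequality give
$$\mathbb P'(N_1(T)\ge T/2)=O(T^{\varepsilon-1}). \tag{5}$$
Under the second measure $\mathbb P$, we draw $I\sim\rho$ and $Q\sim\pi_I$, and run the algorithm on $(Q,\nu_2,\dots,\nu_K)$.

**Likelihood ratios.** With respect to the $\mathbb P$-law of the first $T$ rewards of arm 1, the measure $\int_{B_1}P^{\otimes T}\pi_i(dP)$ has density
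$$\Lambda_1(T)=\rho_i^{-1}\,\mathbb P(I=i,\ Q\in B_1\mid Y_{1,1},\dots,Y_{1,T}).$$
Apply Lemma 4.1(b) to the compact set $\mathcal F_i\setminus B_1$. For almost every $Q$ with $\mu(Q)<x$ at which $w_i(Q)$ is a positive limit, we get
$$\Lambda_1(T)=T^{w_i(Q)-1+o(1)}\quad\text{almost surely}. \tag{6}$$

For $a\ne1$, let $g_a$ be the average of $\log(d\nu_a/dP)$ under $\pi_i(dP\mid B_a)$, using jointly measurable derivatives. It is $\nu_a$-integrable, with $\nu_ag_a<h_a$. By Jensen's inequality, we have the inequality of measures
$$\int_{B_a}P^{\otimes n}\pi_i(dP)\ \ge\ \Lambda_a(n)\,\nu_a^{\otimes n},\qquad \Lambda_a(n)=\pi_i(B_a)\exp\Big(-\sum_{s\le n}g_a(Y_{a,s})\Big).$$
By the law of large numbers,
$$\inf_ne^{nh_a}\Lambda_a(n)>0\quad\text{almost surely}. \tag{7}$$

**Change of measure.** Put $\Lambda=\Lambda_1(T)\prod_{a\ne1}\Lambda_a(N_a(T))$ and
$$E_T=\{N_1(T)\ge T/2,\ \Lambda\ge T^{2\varepsilon-1}\}.$$
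The event $E_T\cap\{N_a(T)=n_a\ \forall a\ne1\}$ depends only on the algorithm's randomness, the first $T$ rewards of arm 1, and the first $n_a$ rewards of each other arm. Summing over $(n_a)$ gives
$$\mathbb P'(E_T)\ge\mathbb E[\Lambda\mathbb 1_{E_T}]\ge T^{2\varepsilon-1}\,\mathbb P(E_T).$$
By (5), $\mathbb P(E_T)=O(T^{-\varepsilon})$, which is summable over powers of two.

Combine this with (6) and (7). For almost every $Q$ as in (6), almost surely, every large power of two $T$ satisfies
$$N_1(T)<T/2\qquad\text{or}\qquad\sum_{a\ne1}h_aN_a(T)\ge(w_i(Q)-3\varepsilon)\log T. \tag{8}$$
The distributions $\nu_2,\dots,\nu_K$ were arbitrary. By Fubini's theorem and condition 1, (8) holds at almost every instance, with $Q=\nu_1$. It holds simultaneously for the countably many choices with $w_i(\nu_1)>0$, $x>\mu_1$ and $\pi_i(B_a)>0$ for $a\ne1$.

**Conclusion.** Efficiency on average implies $\sum_m2^{-m}\mathbb E_\nu[N_a(2^m)]<\infty$ for almost every instance and every suboptimal arm $a$. So the first alternative in (8) occurs only finitely often. Since the counts are non-decreasing, Fatou's lemma gives
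$$\liminf_{T\to\infty}\sum_{a\ne1}h_a\frac{\mathbb E_\nu[N_a(T)]}{\log T}\ge w_i(\nu_1).$$

Consider a constraint of (3) with finite coefficients and positive weight. Take rationals $h_k>\mathcal K_i(\nu_k,\mu_1)$ and $h_a>\mathcal K_i(\nu_a,-\infty)$. There are rationals $x>\mu_1$ and $\delta>0$ with $\mathcal K_i(\nu_k,x+\delta)<h_k$. By condition 2, the sets $B_a$ with $a\ne1$ have positive measure, so the last display applies. Letting each $h_a$ decrease to its bound proves (3). ∎

## C Sufficient Exploration: Proof of Lemma 4.3

We write $\mathbb P_j$ for the joint law of $\nu\sim\pi_j^{\otimes K}$ and of the reward streams. In C.1–C.3 the stage $m$ is fixed, and $\mathcal G=\bigcup_{i\le m}\mathcal F_i$.

### C.1 Parameters of a stage

The pairs $(P,P')\in\mathcal G^2$ with $|\mu(P)-\mu(P')|\ge1/(2m)$ form a compact set on which KL is positive. So there is $\kappa\in(0,1]$ such that, for all large $b$,
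$$P,P'\in\mathcal G,\quad|\mu(P)-\mu(P')|\ge\tfrac1{2m}\quad\Longrightarrow\quad\mathrm{kl}_b(P,P')\ge2\kappa. \tag{9}$$
Set $\eta=\kappa/(2m)$.

Let $\nu\in S\cap\mathcal G^K$ and $c=c(\nu)$. Consider all $i\le m$ and all $\nu'\in\mathcal F_i^K$ with $\max_{a\ne1}\mu(\nu'_a)\ge\mu_1+1/(2m)$. By (3) and (9),
$$\sum_{a\ne1}(c_a+\tfrac1m)\,\mathrm{KL}(\nu_a,\nu_a')\ge w_i(\nu_1)+4\eta.$$
These $\nu'$ form a compact set. Hence for $b$ large enough, depending on $\nu$, they all satisfy
$$\sum_{a\ne1}(c_a+\tfrac1m)\,\mathrm{kl}_b(\nu_a,\nu_a')\ge w_i(\nu_1)+3\eta. \tag{10}$$

Let $S_m$ be the set of $\nu\in S\cap\mathcal G^K$ for which this holds and $\max_ac_a\le M$. Choose $b$ and $M$ so that (9) holds and $\pi_j^{\otimes K}(S\setminus S_m)\le2^{-m}$ for all $j\le m$.

Finally, choose $L_m\ge\max(M+3,\,3/\kappa,\,L_{m-1})$ so large that the event
$$H_t=\{|\hat\nu_{a,n}f_s-\nu_af_s|>\kappa\ \text{ for some }a,\ s\le b,\ n\ge L_m\log t\}$$
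has probability $O(t^{-2})$, uniformly in $\nu$. This is possible by Hoeffding's inequality.

### C.2 Faulty times

Fix $j\le m$ and work under $\mathbb P_j$. Let
$$W_a=\sup_n\exp\big(n\,\mathrm{kl}_b(\hat\nu_{a,n},\nu_a)\big),\qquad V_a=1/\inf_nq_j^a(n).$$
Ville's inequality, applied to each $f_s$, gives $\mathbb P_\nu(W_a>x)\le b/x$ for every $\nu$. Lemma 4.1(a) gives $\mathbb P_j(V_a>x)\le1/(\rho_jx)$.

Call $t$ *faulty* if $H_t$ holds or if, for some $\ell$,
$$W_\ell>t^2\qquad\text{or}\qquad V_\ell\prod_{a\ne\ell}W_a>t^{1+\eta}.$$
The streams are independent given $\nu$, so the last product has finite moments of every order $\gamma<1$. Taking $\gamma(1+\eta)>1$ in Markov's inequality yields
$$\sum_t\mathbb P_j(t\text{ is faulty})<\infty. \tag{11}$$

At a time $t\ge2$ of the stage that is not faulty, two facts hold.

**(A)** *Every arm with gap at least $1/m$ is beaten.* Take $i=j$ and $\nu'=\nu$ in (2).

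**(B)** *If $N_a\ge L_m\log t$ for all $a$, then no optimal arm is beaten.* If an optimal arm has gap at least $1/m$ under $\nu'$, then $|\mu(\nu_a')-\mu_a|\ge1/(2m)$ for some $a$. By (9), and because $H_t$ fails, $N_a\mathrm{kl}_b(\hat\nu_a,\nu'_a)\ge3\log t$. This exceeds both thresholds in (2).

We will ensure $n_m\le\log t$ throughout the stage. By (A) and (B), at a non-faulty time,
$$\text{an arm $k$ with $\Delta_k\ge1/m$ is pulled only if $N_k<L_m\log t$.} \tag{12}$$

### C.3 The target allocation suffices

Let $\hat c$ be $2/m$ plus the conditional expectation of $c(\nu)\mathbb 1(\nu\in S_m)$ given the first $n_m$ rewards of each arm, under $\sum_j\rho_j\mathbb P_j$. Then $\hat c_a\le L_m$. Call $\hat c$ *accurate* if
$$c_a+1/m\le\hat c_a\le c_a+3/m\quad\text{for all }a.$$
The streams determine $\nu$ almost surely. By martingale convergence, $\mathbb P_j(\nu\in S_m,\ \hat c\text{ is not accurate})\to0$ as $n_m\to\infty$.

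**Claim.** *For $\nu\in S_m$ there is an almost surely finite $\tau_m$, depending only on $\nu$ and the streams, with the following property. If $t\ge\tau_m$, $t/2\le N_1\le t$, and $N_a\ge(c_a+1/m)\log t$ for all $a\ne1$, then arm 1 is not beaten.*

*Proof.* By the law of large numbers, $\mathrm{kl}_b(\hat\nu_{a,n},\cdot)\to\mathrm{kl}_b(\nu_a,\cdot)$ uniformly. Suppose that $(i,\nu')$ satisfies (2) with $\ell=1$, at a large time $t$.

The second inequality of (2), together with (9), forces $\mu(\nu_1')>\mu_1-1/(2m)$. The first inequality then gives $\max_{a\ne1}\mu(\nu_a')\ge\mu_1+1/(2m)$.

By (10), the left side of the third inequality is at least $(w_i(\nu_1)+3\eta-o(1))\log t$. By the definition of $w_i$, its right side is at most $(w_i(\nu_1)+\eta+o(1))\log t$. This is a contradiction. All error terms are uniform over $i\le m$, over $\nu'$, and over the permitted counts. ∎

### C.4 Joining the stages

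The numbers $L_m$ do not depend on the schedule. Put $\beta_m=2^{-m}/L_{m+1}$ and $t_0=1$. Choose $n_m$, and then $t_m$, so large that:

- $\log t_m\ge m\max(t_{m-1},n_m,L_m)$;
- $t_{m-1}+K(L_m\log t+1)+1\le t/2$ for all $t\ge t_m$;
- for each $j\le m$, the sum (11) restricted to $t\ge t_m$ is at most $\beta_m$;
- for each $j\le m$, $\mathbb P_j(\nu\in S_m,\ \hat c\text{ is not accurate})\le\beta_m$ and $\mathbb P_j(\nu\in S_m,\ \tau_m>t_m)\le\beta_m$.

Fix $j$. Let $\Phi$ be the total number of faulty times in the stages $m\ge j$. Then $\mathbb E_j[\Phi]\le\sum_m\beta_m<\infty$.

**Efficiency on average.** Let $m_0\ge\max(j,1/\delta)$. Since $L_m\le\log t_m$, (12) shows that every arm with $\Delta_k\ge\delta$ satisfies
$$N_k(T)\le t_{m_0}+\log^2T+1+\Phi.$$
Integrating under $\mathbb P_j$ proves efficiency on average.

**The sharp constant.** Call a stage $m>j$ *good* if $\hat c$ is accurate, $\tau_m\le t_m$, and stages $m-1$ and $m$ contain no faulty time. Otherwise call it *bad*. Then
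$$\sum_{m>j}L_m\,\mathbb P_j(\nu\in S_m,\ m\text{ is bad})\le\sum_{m>j}4L_m\beta_{m-1}<\infty.$$
So almost every $\nu\in S$ has three properties: it lies in $S_m$ for all large $m$, it satisfies $\mathbb E_\nu[\Phi]<\infty$, and $L_m\mathbb P_\nu(m\text{ is bad})\to0$.

Fix such a $\nu$. Take a good stage $m$, large enough that $\nu\in S_m$ and that all positive gaps exceed $1/(m-1)$. By (12) and the schedule, $N_1\ge t/2$ throughout the stage.

By (A), step 2 of MDA never pulls a suboptimal arm. By the Claim, whenever step 3 is reached, some arm has $N_a<\hat c_a\log t$. Step 1 only pulls arms with $N_a<(\log t)/m$. So during this stage, an arm $k\ne1$ is pulled only if $N_k<(c_k+3/m)\log t$.

For bad stages we use (12). For $T$ in a large stage $m$, this gives
$$N_k(T)\le t_{m-1}+\Phi+1+\Big(c_k+\frac3{m-1}+\sum_{r\in\{m-1,m\}}L_r\,\mathbb 1(r\text{ is bad})\Big)\log T.$$
Take expectations and use $t_{m-1}\le(\log T)/m$. We obtain $\limsup_T\mathbb E_\nu[N_k(T)]/\log T\le c_k$. ∎

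## D Thompson Sampling: Proof of Theorem 3.4

### D.1 One exponential family

Let $\mathcal L_n(\theta)$ be the likelihood of $n$ observations in an exponential family of dimension $d$. Write $m_n(B)=\int_B\mathcal L_n\,d\pi$.

**Lemma D.1.** *Let $U\subset\Theta$ be an open set containing $\theta_0$. There are $r,\gamma,C>0$ such that the following hold, with probabilities taken under $P_{\theta_0}$.*

*(a) $m_n(U)\ge\gamma(n+1)^{-d/2}\mathcal L_n(\theta')$ for all data and all $\theta'$ with $|\theta'-\theta_0|\le r$.*

*(b) $\mathbb E[m_n(U^c)/m_n(U)]\le Ce^{-\gamma n}$.*

*(c) Almost surely, $m_n(\Theta)/\mathcal L_n(\theta_0)\le n^{-d/2+o(1)}$.*

*(d) If $\kappa<\inf_{\theta\in B}\mathrm{KL}(P_{\theta_0},P_\theta)$, then almost surely $m_n(B)/\mathcal L_n(\theta_0)=O(e^{-\kappa n})$.*

*Proof.* Choose $r$ so that the closed ball of radius $2r$ around $\theta_0$ lies in $U$.

(a) The Hessian of $\psi$ is bounded on this ball. So for $|u|\le r/\sqrt{n+1}$, the geometric mean of $\mathcal L_n(\theta'+u)$ and $\mathcal L_n(\theta'-u)$ is at least a constant times $\mathcal L_n(\theta')$. The same then holds for their arithmetic mean. Integrate over $u$.

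(b) Write $\theta\notin U$ as $\theta_0+Re$, with $|e|=1$ and $R>2r$. Put $s=r/R$ and $\theta'=\theta_0+re$. Then $\mathcal L_n(\theta')=e^{ng}\mathcal L_n(\theta)^s\mathcal L_n(\theta_0)^{1-s}$, where by convexity
$$g=s\psi(\theta)+(1-s)\psi(\theta_0)-\psi(\theta')\ \ge\ \tfrac12\psi(\theta_0+2re)+\tfrac12\psi(\theta_0)-\psi(\theta_0+re).$$
The right side is at least some $g_0>0$, uniformly in $e$. By Hölder's inequality,
$$\mathbb E\Big[\frac{\mathcal L_n(\theta)}{\mathcal L_n(\theta')}\Big]=e^{-ng}\int\mathcal L_n(\theta_0)^s\mathcal L_n(\theta)^{1-s}\le e^{-ng_0}.$$
Apply (a) at $\theta'$, integrate over $\theta\notin U$, and decrease $\gamma$ if necessary.

For (c) and (d), let $\xi_n=n^{-1}\sum_{s\le n}\phi(Y_s)-\nabla\psi(\theta_0)$. Then
$$\log\frac{\mathcal L_n(\theta)}{\mathcal L_n(\theta_0)}=n\big[(\theta-\theta_0)\cdot\xi_n-\mathrm{KL}(P_{\theta_0},P_\theta)\big].$$

(c) By (b) and Borel–Cantelli, it suffices to integrate over a small ball. There KL is at least a constant times $|\theta-\theta_0|^2$, so the integral is at most $Cn^{-d/2}\exp(Cn|\xi_n|^2)$. By the law of the iterated logarithm, $n|\xi_n|^2=O(\log\log n)$.

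(d) Strict convexity of $\psi$ gives $|\theta-\theta_0|\le C(1+\mathrm{KL}(P_{\theta_0},P_\theta))$ on $\Theta$. The claim follows because $\xi_n\to0$. ∎

### D.2 Proof of (i)

Let $\Lambda_{i,a}(n,B)$ be the likelihood of the first $n$ rewards of arm $a$, integrated over $B\subset\Theta_i$ against $\pi_i$, and divided by their likelihood under $\nu_a$. We omit $B$ when $B=\Theta_i$. The posterior probability of family $i$ is proportional to $\rho_i\prod_a\Lambda_{i,a}(N_a)$.

**Step 1: families outside $J$.** Let $i\notin J$, and let $\tau>0$ be the total variation distance from $\nu_a$ to $\mathcal E_i$. Let $p$ be the density of $\nu_a$ and $p_\theta=he^{\theta\cdot\phi-\psi(\theta)}$ the densities of $\mathcal E_i$, with respect to a common measure. The sets $D_\theta=\{p>p_\theta\}$ satisfy $\nu_a(D_\theta)-P_\theta(D_\theta)\ge\tau$.

On $\{ph>0\}$ these sets are half-spaces in the vector $(\log(p/h),\phi)$. Elsewhere they do not depend on $\theta$. They therefore form a Vapnik–Chervonenkis class.

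Let $G_n$ be the event that $|\hat\nu_{a,n}(D_\theta)-\nu_a(D_\theta)|\le\tau/2$ for all rational $\theta\in\Theta_i$. By the Vapnik–Chervonenkis inequality, $\mathbb P_\nu(G_n^c)$ is exponentially small. By Hoeffding's inequality and continuity in $\theta$,
$$\mathbb E_\nu[\Lambda_{i,a}(n)\mathbb 1_{G_n}]\le\sup_\theta P_\theta^{\otimes n}(G_n)\le e^{-n\tau^2/2}.$$
Together with Ville's inequality, this gives $\gamma>0$ such that, with probability $1-O(t^{-2})$, every arm satisfies
$$\Lambda_{i,a}(n)\le t^2\ \text{ for all }n,\qquad\Lambda_{i,a}(n)\le e^{-\gamma n}\ \text{ for all }n\ge t/K.$$

After $t$ pulls, some arm has $N_a\ge t/K$. By Lemma D.1(a), the normalizing constant of the posterior is at least a constant times $(t+1)^{-Kd/2}$. Hence the posterior probability of family $i$ has expectation $O(t^{-2})$.

It follows that families outside $J$ are sampled a finite expected number of times. Their posterior probability also tends to zero almost surely.

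**Step 2: uniform integrability.** Fix $y\in(\max_{a\ne1}\mu_a,\mu_1)$ and $i\in J$. Let $o_n$ be the posterior odds in family $i$ that arm 1 has mean at most $y$, after $n$ of its rewards.

Given the history and the sampled family, the sampled arms are independent. As in [16], this implies
$$\mathbb P(\text{family }i,\text{ all sampled means}\le y\mid\text{history})\le o_{N_1}\,\mathbb P(A_t=1\mid\text{history}).$$
The expected number of such times is thus at most $\sum_n\mathbb E[o_n]$, which is finite by Lemma D.1(b).

At any other pull of a suboptimal arm $a$ under family $i$, its sampled mean exceeds $y$. By Lemma D.1(b), the expected number of these pulls up to time $T$ that occur while $N_a\ge L\log T$ is at most
$$T\sum_{n\ge L\log T}Ce^{-\gamma n}.$$
This is $O(1)$ for $L$ large enough.

Therefore $\mathbb E_\nu[(N_a(T)-L\log T)_+]=O(1)$ for all $a\ne1$. In particular $N_k(T)/\log T$ is uniformly integrable, and it suffices to find its almost sure limit.

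**Step 3: the Occam factor.** By Markov's inequality along powers of two, almost surely $N_a(t)=O(\log^3t)$ for all $a\ne1$. Hence $N_1(t)\sim t$.

Let $i\in J$, and let $U_a\subset\Theta_i$ be an open set containing the parameter of $\nu_a$. Lemma D.1(a) and (c) give
$$\Lambda_{i,1}(N_1,U_1)=t^{-d_i/2+o(1)},\qquad\Lambda_{i,a}(N_a,U_a)=t^{o(1)}\quad(a\ne1).$$
With Step 1, the normalizing constant is $t^{-d/2+o(1)}$. So the conditional probability of sampling family $i$, with arm $k$ in $B$ and each other arm $a$ in $U_a$, is
$$t^{-(d_i-d)/2+o(1)}\,\Lambda_{i,k}(N_k,B). \tag{13}$$

**Step 4: the limit.** Put $w_i=(1-(d_i-d)/2)_+$. We use Lévy's extension of the Borel–Cantelli lemma. It states that the number of occurrences of adapted events is finite when their conditional probabilities are summable, and is asymptotic to the sum of these probabilities otherwise.

*Upper bound.* Take $0<\kappa_i<\mathcal K_{\mathcal E_i}(\nu_k,y)$ and $c>\max_{i\in J}w_i/\kappa_i$. Apply (13) with $B=\{\mu>y\}$ and $U_a=\Theta_i$. By Lemma D.1(d), whenever $N_k\ge c\log t$ this probability is at most
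$$t^{-(d_i-d)/2-c\kappa_i+o(1)},$$
which is summable. With Steps 1 and 2, arm $k$ is pulled only finitely often while $N_k\ge c\log t$. Letting $y\uparrow\mu_1$ and using the continuity assumption,
$$\limsup_{T\to\infty}\frac{N_k(T)}{\log T}\le\max_{i\in J}\frac{w_i}{\mathcal K_{\mathcal E_i}(\nu_k,\mu_1)}.$$

*Lower bound.* Let $i\in J$ have $w_i>0$. Take $P'\in\mathcal E_i$ and $z$ with $\mu(P')>z>\mu_1$, and take $\kappa>\mathrm{KL}(\nu_k,P')$. Apply (13) with $B=\{\mu>z\}$ and $U_a=\{\mu<z\}$. On this event arm $k$ is pulled.

Lemma D.1(a), applied at $P'$, and the law of large numbers give $\inf_ne^{\kappa n}\Lambda_{i,k}(n,B)>0$. Suppose that $N_k(T)\le c\log T$ for some $c<w_i/\kappa$. Then the conditional probabilities of pulling $k$ during $[T/2,T]$ sum to at least $T^{w_i-c\kappa-o(1)}$. By Lévy's lemma, this cannot happen for arbitrarily large $T$.

So $\liminf_TN_k(T)/\log T\ge w_i/\kappa$. Optimizing over $\kappa$, $P'$ and $i$ proves (i). ∎

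### D.3 Proofs of (ii) and (iii)

Draw $\nu$ from the mixture prior, and let $\tilde\nu$ be the posterior sample at a time $t\le T$. Given the history, $\nu$ and $\tilde\nu$ are i.i.d. [17]. Let $\ell$ and $k=A_t$ be their respective best arms, with ties broken by a fixed rule.

Put $r(n)=\min(1,\sqrt{2\log T/n})$. By DKW and a union bound over the counts, $\|\hat\nu_a-\nu_a\|\le r(N_a)$ for all $a$ with probability $1-O(T^{-3})$. The same holds for $\tilde\nu$, since it has the same joint law with the history. So with probability $1-O(T^{-3})$,
$$\|\tilde\nu_a-\nu_a\|\le2r(N_a)\quad\text{for all }a. \tag{14}$$

**Proof of (ii).** Fix a compact piece $\mathcal F$ and $\delta>0$. If $\Delta_k(\nu)\ge\delta$, then one of the arms $k,\ell$ has a sampled mean at distance at least $\delta/2$ from its true mean.

If also $\nu\in\mathcal F^K$, then compactness and weak continuity of the mean bound the corresponding Kolmogorov distance below by a positive constant. Under (14), this forces $N_k<L\log T$ or $N_\ell<L\log T$, for some $L=L(\mathcal F,\delta)$.

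These two events have the same probability, and the first occurs at most $K(L\log T+1)$ times. The prior density is bounded below on $\mathcal F$. So the integral in the definition of efficiency on average is $O(\log T)$. ∎

**Proof of (iii).** Exchanging $\nu$ and $\tilde\nu$ on the event $N_k>N_\ell$ gives
$$\mathbb E[\Delta_k(\nu)]\le\mathbb E\big[(\Delta_k(\nu)+\Delta_\ell(\tilde\nu))\,\mathbb 1(N_k\le N_\ell)\big].$$
For bounded rewards, the mean is Lipschitz for the Kolmogorov distance. So under (14) and $N_k\le N_\ell$, the sum of the two gaps is at most $Cr(N_k)$. It is zero when $k=\ell$. The Bayes regret is therefore at most
$$O(1)+\sum_{a=1}^K\sum_{n<T}Cr(n)\,\mathbb P\big(a\ne\ell,\ \Delta_a(\nu)\le Cr(n)\big).$$
Given the family, the means are independent with bounded densities, so each probability is $O(r(n))$. Finally, $\sum_{n<T}r(n)^2=O(\log^2T)$. ∎
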